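\documentclass[a4paper, 10pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{dsfont}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{rema}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}
\newcommand{\X}{\mathfrak{X}}

\title{\LARGE \bf
On a short solution of the linear quadratic problem with time reversed
Markov jumps via the closed loop Gramian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Gutierrez and Costa found the optimal mode-dependent linear state feedback,
over a finite horizon, for a linear system whose parameters follow a finite
Markov chain read backwards. We give a short proof of their theorem, with
its misprints corrected. The chain is arbitrary, and the initial state is
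independent of it. The proof rests on the closed loop observability Gramian,
which evolves in the direction of the chain. It needs no conditional second
moments, no dynamic programming principle and no decomposition along modes
of zero probability. The same Gramian gives the duality with filtering for
every choice of gains and along almost every path of the chain.
\end{abstract}

\section{Introduction}
This note concerns the control of a plant that meets the states of a Markov
chain in the opposite order to the one in which they were generated. Let
$\eta$ be a Markov chain on $\{1,\ldots,N\}$, fix a horizon $\ell$, and put
\begin{equation}\label{eq-theta}
\theta(t)=\eta(\ell-t),\quad 0\leq t\leq\ell.
\end{equation}
The plant, with state $x$ and control $u$, is
\begin{equation}\label{eq-sys}
\Phi:\begin{cases}
x(t+1)=A_{\theta(t)}x(t)+B_{\theta(t)}u(t),\\
x(0)=x_0,\quad 0\leq t<\ell.
\end{cases}
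\end{equation}
Minimizing a quadratic cost for $\Phi$ over mode-dependent linear state
feedbacks is the \emph{time reversed Markov jump linear quadratic} (TRM-JLQ)
problem of Gutierrez and Costa \cite{GC}. Their main result
\cite[Theorem 4.1]{GC} solves it by coupled Riccati equations. After
transposition these are the equations of the \emph{linear minimum mean
square estimator} (LMMSE) for a standard \emph{Markov jump linear system}
(MJLS) \cite{CFM,CT}, which extends the classical duality of \cite{KB}.
Later work treats continuous time \cite{NC} and anticipated observation of
the jumps \cite{GCV}.

The proof in \cite{GC} derives a recursion for the second moment of $x(t)$
conditioned on $\theta(t)$, rewrites the cost in that variable, and applies
dynamic programming. At each step the moment is split in two, and a separate
argument shows that the part carried by modes of zero probability costs
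nothing. The conditioning is brought in because $x$ and $\eta$ evolve in
opposite directions.

We work instead with the random matrix $\Gamma(t)$ that expresses the
remaining cost as $x(t)'\Gamma(t)x(t)$. It is computed backwards in $t$,
hence forwards along $\eta$. One use of the Markov property gives a linear
recursion for $\Ex\{\Gamma(t)\ind{\theta(t)=i}\}$, and one completion of
squares compares this matrix with the Riccati solution. If mode $i$ has
probability zero, both are zero by definition.

The tools are known. Weighting by the indicator of the mode is standard for
MJLS \cite{CFM}. The comparison by induction is the usual argument for the
optimality of Kalman gains. Its closest version, which disposes of events of
zero probability in the same way, is in the filtering theorem of Costa and
de Saporta \cite[Theorem 3.2]{CdS}. The square that we complete and the trace
identity in Lemma \ref{lem-cost} also occur in \cite{GC}. Our contribution
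is to observe that, through $\Gamma$, this comparison applies directly to
the control problem. No result from the cited works is used in our
proofs.\footnote{Numbering, comparisons and corrections refer to the arXiv
version of \cite{GC}. We have not examined the full texts of its journal
version or of \cite{GCV,NC}.}

Section \ref{sec-notation} fixes the notation and assumptions. Section
\ref{sec-sys} introduces $\Gamma$, and Section \ref{sec-problem} states and
proves the theorem. In Section \ref{sec-duality} we identify $\Gamma$ with
the error covariance of a filter, and Section \ref{sec-conclusions} closes
the note.

\section{Notation and standing assumptions}\label{sec-notation}
We mostly keep the notation of \cite{GC}. The space of $N$-tuples
$Y=(Y_1,\ldots,Y_N)$ of real $m\times n$ matrices is $\mathcal C^{m,n}$,
with $\mathcal C^n=\mathcal C^{n,n}$ and
$\langle Y,Z\rangle=\sum_i\Tr(Y_i'Z_i)$, where a prime denotes
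transposition. Products, transposes and the semidefinite order $\geq$ are
taken component by component. Recall that $\Tr(YZ)\geq0$ for any two
positive semidefinite matrices $Y$ and $Z$.

The chain $\eta$ has arbitrary initial distribution and arbitrary transition
probabilities $p_{ij}$, from $i$ to $j$; it may be reducible or periodic.
We write $\pi_i(t)=\Pr(\theta(t)=i)$, which may be zero, and
\[
\mathcal D_i(Y)=\sum_{j=1}^N p_{ji}Y_j,\quad Y\in\mathcal C^n.
\]
Clearly $Y\geq Z$ implies $\mathcal D_i(Y)\geq\mathcal D_i(Z)$.

The data are $A,E\in\mathcal C^n$, $B\in\mathcal C^{n,m}$,
$C\in\mathcal C^{s,n}$ and $D\in\mathcal C^{s,m}$, where $C_i'D_i=0$ and
$D_i'D_i>0$ for all $i$. The initial state has a finite second moment
$\Delta=\Ex\{x_0x_0'\}$ and is independent of $\eta$, as is tacitly assumed
in the proof of \cite[Lemma 3.1]{GC}.

\section{The Gramian of system $\Phi$}\label{sec-sys}
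The output of $\Phi$ is $y(t)=C_{\theta(t)}x(t)+D_{\theta(t)}u(t)$ for
$t<\ell$, and $y(\ell)=E_{\theta(\ell)}x(\ell)$. Take any sequence $K$ of
deterministic gains $K(0),\ldots,K(\ell-1)\in\mathcal C^{m,n}$ and apply
\begin{equation}\label{eq-control}
u(t)=K_{\theta(t)}(t)x(t).
\end{equation}
Put $\mathcal Q(\ell)=E'E$ and, for $t<\ell$,
\begin{align*}
\bar A(t)&=A+BK(t),\\
\mathcal Q(t)&=C'C+K(t)'D'DK(t).
\end{align*}
Then $x(t+1)=\bar A_{\theta(t)}(t)x(t)$ and, since $C'D=0$, we have
$\|y(t)\|^2=x(t)'\mathcal Q_{\theta(t)}(t)x(t)$. Hence, along every path,
\begin{equation}\label{eq-path}
\sum_{\tau=t}^{\ell}\|y(\tau)\|^2=x(t)'\Gamma(t)x(t),
\end{equation}
where the \emph{closed loop observability Gramian} $\Gamma(t)\geq0$ is
defined by $\Gamma(\ell)=\mathcal Q_{\theta(\ell)}(\ell)$ and
\begin{equation}\label{eq-gramian}
\Gamma(t)=\mathcal Q_{\theta(t)}(t)
+\bar A_{\theta(t)}(t)'\,\Gamma(t+1)\,\bar A_{\theta(t)}(t).
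\end{equation}
Leaving the dependence on $K$ implicit, we set
\begin{equation}\label{eq-def-Lambda}
\Lambda_i(t)=\Ex\{\Gamma(t)\ind{\theta(t)=i}\}\geq0 .
\end{equation}

\begin{lema}\label{lem-recursion}
For every $K$ we have $\Lambda(\ell)=\pi(\ell)E'E$ and, for $t<\ell$,
\begin{equation}\label{eq-Lambda}
\Lambda_i(t)=\pi_i(t)\mathcal Q_i(t)
+\bar A_i(t)'\mathcal D_i(\Lambda(t+1))\bar A_i(t).
\end{equation}
\end{lema}
\begin{proof}
The terminal value is immediate. The matrix $\Gamma(t+1)$ is a function of
$\theta(\ell),\ldots,\theta(t+1)$, that is, of
$\eta(0),\ldots,\eta(\ell-t-1)$, and $\theta(t)$ is the next state of
$\eta$. By the Markov property,
\begin{align*}
\Ex\{\Gamma(t+1)\ind{\theta(t)=i}\}
&=\Ex\{\Gamma(t+1)\,p_{\theta(t+1),i}\}\\
&=\mathcal D_i(\Lambda(t+1)).
\end{align*}
Now multiply \eqref{eq-gramian} by $\ind{\theta(t)=i}$ and take
expectations.
\end{proof}

\section{Solution of the TRM-JLQ problem}\label{sec-problem}
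The problem is to choose the gains in \eqref{eq-control} so as to minimize
\[
J(K)=\Ex\Big\{\sum_{t=0}^{\ell}\|y(t)\|^2\Big\}.
\]
The theorem of \cite{GC} also determines the value functions
$V^t(\X)=\min_K J^t(K,\X)$, for $0\leq t\leq\ell$ and $\X\geq0$ in
$\mathcal C^n$. Here
\[
J^t(K,\X)=\sum_{\tau=t}^{\ell}
\langle\pi(\tau)\mathcal Q(\tau),\X(\tau)\rangle,
\]
where $\X(t)=\X$ and
\begin{equation}\label{eq-X}
\X_j(\tau+1)=\sum_{i=1}^N p_{ji}\,\bar A_i(\tau)\X_i(\tau)\bar A_i(\tau)'.
\end{equation}
Equation \eqref{eq-X} is part of the definition of $V^t$; we shall not need
its probabilistic meaning. Both costs can be read from $\Lambda$.

\begin{lema}\label{lem-cost}
For every $K$, $t$ and $\X\geq 0$,
\[
J(K)=\sum_{i}\Tr(\Lambda_i(0)\Delta),\quad
J^t(K,\X)=\langle\Lambda(t),\X\rangle.
\]
\end{lema}
\begin{proof}
Since $x_0$ and $\Gamma(0)$ are independent, \eqref{eq-path} gives
$J(K)=\Tr(\Ex\{\Gamma(0)\}\Delta)$, which is the first formula. For
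$t\leq\tau<\ell$, \eqref{eq-Lambda} and \eqref{eq-X} give
\begin{align*}
&\langle\Lambda(\tau),\X(\tau)\rangle
-\langle\pi(\tau)\mathcal Q(\tau),\X(\tau)\rangle\\
&\quad=\sum_{i,j}p_{ji}\Tr\big(\Lambda_j(\tau+1)
\bar A_i(\tau)\X_i(\tau)\bar A_i(\tau)'\big)\\
&\quad=\langle\Lambda(\tau+1),\X(\tau+1)\rangle.
\end{align*}
Sum over $\tau$ and use $\Lambda(\ell)=\pi(\ell)\mathcal Q(\ell)$.
\end{proof}

\begin{teo}\label{teo-main}
Under the assumptions of Section \ref{sec-notation}, start from
$P(\ell)=\pi(\ell)E'E$ and proceed for $t=\ell-1,\ldots,0$. If
$\pi_i(t)=0$, put $M_i(t)=0$ and $P_i(t)=0$. Otherwise, with
$Z=\mathcal D_i(P(t+1))$, put
\begin{align}
R_i(t)&=\pi_i(t)D_i'D_i+B_i'ZB_i,\nonumber\\
M_i(t)&=R_i(t)^{-1}B_i'ZA_i,\label{eq-gain}\\
P_i(t)&=\pi_i(t)C_i'C_i+A_i'ZA_i\nonumber\\
&\qquad-A_i'ZB_iR_i(t)^{-1}B_i'ZA_i.\label{eq-riccati}
\end{align}
These inverses exist, and for every $K$ and $0\leq t\leq\ell$,
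\begin{equation}\label{eq-comparison}
\Lambda(t)\geq P(t),
\end{equation}
with equality if $K(\tau)=-M(\tau)$ for $t\leq\tau<\ell$. Consequently, the
gains $K^{\mathrm{op}}=-M$ minimize $J$ and each $J^t(\cdot,\X)$ with
$\X\geq0$, and
\[
J(K^{\mathrm{op}})=\sum_{i}\Tr(P_i(0)\Delta),\quad
V^t(\X)=\langle P(t),\X\rangle.
\]
\end{teo}
\begin{proof}
We prove \eqref{eq-comparison}, with its equality case, by backward
induction from $\Lambda(\ell)=P(\ell)$. Suppose that both hold at $t+1$.
The equality case and \eqref{eq-def-Lambda} show that $P(t+1)\geq0$.

If $\pi_i(t)=0$, then $\Lambda_i(t)=0=P_i(t)$ by \eqref{eq-def-Lambda}.
Otherwise $R_i(t)\geq\pi_i(t)D_i'D_i>0$, so the inverse exists. Drop the
index $i$ and the argument $t$, and note that $B'ZA=RM$. Lemma
\ref{lem-recursion} and the induction hypothesis give
\begin{align}
\Lambda&\geq\pi C'C+\pi K'D'DK+(A+BK)'Z(A+BK)\nonumber\\
&=\pi C'C+A'ZA+K'RK+K'RM+M'RK\nonumber\\
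&=P+(K+M)'R(K+M)\;\geq\;P.\label{eq-square}
\end{align}
If $K(\tau)=-M(\tau)$ for all $\tau\geq t$, both inequalities are
equalities. This completes the induction. The statements on $J$ and $V^t$
follow from Lemma \ref{lem-cost}, because $\Delta\geq0$ and $\X\geq0$.
\end{proof}

\begin{rema}\label{rem-misprints}
Theorem \ref{teo-main} contains \cite[Theorem 4.1]{GC}, once three slips in
the printed formulation are corrected. First, the gain appears there as $M$
rather than $-M$. Second, $V^t$ is declared on all of $\mathcal C^n$,
although its argument stands for a second moment, so that $\X\geq0$. To see
that both corrections are needed, take $N=\ell=1$ and the scalars
$A=B=D=E=1$, $C=0$. Then $M(0)=1/2$ and
\[
J^0(K,\X)=\big(K(0)^2+(1+K(0))^2\big)\X .
\]
For $\X>0$ the only minimizer is $K(0)=-1/2$, and for $\X<0$ the cost is
unbounded below. Third, $\mathcal Q(\ell)$ is printed as $\pi(\ell)E'E$,
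which would count $\pi(\ell)$ twice in the cost. Our choice agrees with
\cite[Equation (14)]{GC} and with the value of $P(\ell)$ given there.
\end{rema}

\begin{rema}
Optimal gains need not be unique, for instance when $\Delta=0$. However, if
$K$ attains $V^t(\X)$, then Lemma \ref{lem-cost} and \eqref{eq-square} force
$K_i(t)=-M_i(t)$ for every $i$ such that $\pi_i(t)>0$ and $\X_i>0$.
\end{rema}

\begin{rema}
Another route is to view $\theta$, by Bayes' rule, as a time-inhomogeneous
chain with transition probabilities $p_{ji}\pi_j(t+1)/\pi_i(t)$, and to
invoke the jump linear quadratic theory, see e.g. \cite{CFM}. That route
requires the time-inhomogeneous form of the theory, a convention for
$\pi_i(t)=0$, a rescaling of the Riccati solution by $\pi_i(t)$, and a
further argument linking its value function to \eqref{eq-X}. The proof above
never forms the reversed transition probabilities.
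\end{rema}

\section{The duality with the LMMSE, for arbitrary gains}\label{sec-duality}
For $0\leq k<\ell$, consider the MJLS and the observer
\begin{equation}\label{eq-filter}
\begin{cases}
z(k+1)=F_iz(k)+G_i\omega(k),\\
y^{\mathrm f}(k)=L_iz(k)+H_i\omega(k),\\
\hat z(k+1)=F_i\hat z(k)
+K_i^{\mathrm f}(k)\big(y^{\mathrm f}(k)-L_i\hat z(k)\big),
\end{cases}
\end{equation}
where $i=\eta(k+1)$, following the indexing of \cite{GC}. The gains
$K_i^{\mathrm f}(k)$ are deterministic and $\hat z(0)=0$. Assume that,
conditionally on the path of $\eta$, the vectors
$z(0),\omega(0),\ldots,\omega(\ell-1)$ are uncorrelated, with zero means and
covariances $\Sigma_{\eta(0)},I,\ldots,I$, for a given $\Sigma\geq0$ in
$\mathcal C^n$. Assume also that $G_iH_i'=0$ (printed as $L_iH_i'=0$ in
\cite{GC}) and $H_iH_i'>0$. The LMMSE is the observer of this form that
minimizes the covariance of $\tilde z=z-\hat z$.

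Associate with \eqref{eq-filter} the system $\Phi$ with data and gains
\begin{equation}\label{eq-dual}
\begin{gathered}
(A,B,C,D,E)=(F',L',G',H',\Sigma^{1/2}),\\
K(t)=-K^{\mathrm f}(\ell-1-t)'.
\end{gathered}
\end{equation}
These data satisfy $C'D=0$ and $D'D>0$. In \cite{GC} the duality is found by
comparing the Riccati equations of the two optimal solutions. It already
holds before any optimization.

\begin{teo}\label{teo-duality}
Under the assumptions of this section, for all gains related by
\eqref{eq-dual} and $0\leq k\leq\ell$,
\begin{equation}\label{eq-duality}
\Ex\{\tilde z(k)\tilde z(k)'\,|\,\eta\}=\Gamma(\ell-k)
\quad\text{almost surely.}
\end{equation}
Hence
\[
\Ex\{\tilde z(k)\tilde z(k)'\ind{\eta(k)=i}\}
=\Lambda_i(\ell-k)\geq P_i(\ell-k).
\]
Equality holds for all $k$ and $i$ with the gains
$K^{\mathrm f}(k)=M(\ell-1-k)'$, $0\leq k<\ell$, which therefore give the
LMMSE.
\end{teo}
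\begin{proof}
For $k=0$ both sides of \eqref{eq-duality} equal $\Sigma_{\eta(0)}$. Suppose
it holds for some $k<\ell$, and put $t=\ell-1-k$ and
$i=\eta(k+1)=\theta(t)$. By \eqref{eq-filter} and \eqref{eq-dual},
\[
\tilde z(k+1)=\bar A_i(t)'\tilde z(k)+(C_i+D_iK_i(t))'\omega(k).
\]
Given $\eta$, the vector $\tilde z(k)$ is a linear function of
$z(0),\omega(0),\ldots,\omega(k-1)$, so the two terms have zero mean and are
uncorrelated. The conditional second moment of $\tilde z(k+1)$ is thus
$\bar A_i(t)'\Gamma(t+1)\bar A_i(t)+\mathcal Q_i(t)=\Gamma(t)$. This proves
\eqref{eq-duality}. The rest follows from \eqref{eq-theta},
\eqref{eq-def-Lambda} and Theorem \ref{teo-main}.
\end{proof}

\begin{rema}
Each step of the proofs involves the data of a single time instant. They
therefore apply unchanged to time-varying system matrices that satisfy our
assumptions at every instant. In \eqref{eq-dual}, the matrices of the filter
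at step $k$ are then matched with those of $\Phi$ at step $\ell-1-k$.
\end{rema}

\section{Concluding remarks}\label{sec-conclusions}
The state of $\Phi$ runs against the Markov chain, but its Gramian runs with
it. In terms of the Gramian, the TRM-JLQ problem is solved by the linear
recursion \eqref{eq-Lambda} and the comparison \eqref{eq-square}, for any
finite chain. The duality of Gutierrez and Costa has the same origin: by
\eqref{eq-duality}, the cost matrix of a feedback and the error covariance
of the transposed observer, given the chain, are the same random matrix.

\end{document}
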